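# Descent Ascent Methods with a Condition-Number-Free Leading Term for Nonsmooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic nonconvex-strongly-concave minimax problems with convex nonsmooth regularizers, under bounded variance and mean-squared smoothness. Existing variance-reduced methods have complexity $O(\kappa^a\epsilon^{-3})$ with $a>0$, where $\kappa$ is the condition number. We show that, for finding a point at which both players' first-order residuals are at most $\epsilon$, the condition number can be removed from the leading term. Our method uses
$$O\big(L\sigma\Delta\,\epsilon^{-3}+(\kappa^2L\Delta+\sigma^2)\epsilon^{-2}+\kappa^3\big)$$
stochastic gradients. For small $\epsilon$, this is the optimal complexity of ordinary nonconvex minimization. With separate tolerances $\epsilon_y\le\epsilon_x\le\sqrt\kappa\,\epsilon_y$, we prove that the optimal leading term is $L\sigma\Delta\,\epsilon_y^{-3}$. For stationarity of the primal function, it is $\kappa^{3/2}L\sigma\Delta\,\epsilon^{-3}$. For smooth unconstrained problems, the condition-number-free leading term persists without concavity, provided that the dual gradient map is expansive.

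## 1 Introduction

Robust training and fair classification lead to problems of the form
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=f(x,y)+g(x)-h(y),\qquad f(x,y)=\mathbb E_\xi[f(x,y;\xi)].\tag{1}$$
Here $f$ is $L$-smooth, possibly nonconvex in $x$, and $\mu$-strongly concave in $y$. The functions $g,h$ are convex and may be nonsmooth. We write $\kappa=L/\mu$.

Huang, Wu and Huang [1] gave a variance-reduced mirror descent ascent method for (1), with stated complexity $O(\kappa^3\epsilon^{-3})$. The power of $\epsilon$ is optimal already for minimization [2], so the remaining issue is the power of $\kappa$. The remarks in [1] reduce powers of $\kappa$ by increasing the strong convexity modulus $\rho$ of the mirror function. This also rescales the accuracy criterion: with mirror function $\frac\rho2\|x\|^2$ and no primal regularizer or constraint, their gradient mapping is the primal gradient divided by $\rho$. Their remarks nevertheless raise a natural question. **For a fixed, standard criterion, can a suitable proximal term remove $\kappa$ from the $\epsilon^{-3}$ term?**

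We answer this for both standard criteria. The answer is yes for *game stationarity*, which measures the two players' residuals. It is no for *primal stationarity*, which measures the residual of $\max_yF(\cdot,y)$.

**Table 1:** The $\epsilon^{-3}$ term of the gradient complexity, omitting $L\sigma\Delta$.

| Assumption in $y$ | Criterion | Reference | Leading term |
|---|---|---|---|
| Strongly concave | Primal | [1], [4] | $O(\kappa^3\epsilon^{-3})$ |
| Strongly concave | Moreau envelope | [5] | $O(\kappa^2\epsilon^{-3})$ |
| Strongly concave | **Game** | **Theorems 1, 3** | $\Theta(\epsilon^{-3})$ |
| Strongly concave | Primal | Theorems 2, 3 | $\Theta(\kappa^{3/2}\epsilon^{-3})$ |
| Expansive gradient; smooth, unconstrained | **Game** | **Theorem 4** | $\Theta(\epsilon^{-3})$ |
| Expansive gradient; smooth, unconstrained | Primal | Theorem 4 | $\Theta(\kappa^3\epsilon^{-3})$ |

The contributions are the following.

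1) We give a method for (1) whose leading term for game stationarity contains neither $\kappa$ nor logarithms. For a sum of $n$ functions, its complexity is $O(n+(\sqrt n+\kappa^2)L\Delta\epsilon^{-2}+\kappa^3)$.

2) We prove matching leading-order bounds throughout the range $\epsilon_y\le\epsilon_x\le\sqrt\kappa\,\epsilon_y$. The factor $\kappa^{3/2}$ for primal stationarity is exactly the cost of the smaller dual tolerance $\epsilon/\sqrt\kappa$.

3) Assumption 3 of [1] expresses strong concavity through the inequality $\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\ge\mu\|y-y'\|$, which is strictly weaker. In the smooth unconstrained case, this inequality alone gives a $\kappa$-free leading term. On this larger class, the exponent $3$ stated in [1] is optimal for primal stationarity.

## 2 Related Works

### 2.1 Minimax Optimization Methods

Gradient descent ascent was analyzed in [3], and variance-reduced methods in [1, 4, 5]. Conversions between stationarity criteria appear in [3, 6]. We take the proximal term in $x$, and its use in a potential function, from [6, 7, 8].

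Recent work determines the $\kappa\epsilon^{-4}$ lower bound under bounded variance alone [9, 10]. It also studies mean-squared smooth oracles [11] and finite sums [12]. Our exponent $3/2$ for primal stationarity may overlap with this literature, and we do not claim priority for it. Pan, Zheng and Li [13] separate game stationarity from optimization stationarity for deterministic nonconvex-concave problems. We are not aware of an earlier $\kappa$-free $\epsilon^{-3}$ term for (1).

Su, Zhang and Zhao [19] find a critical point of a function with bi-Lipschitz gradient in $O(\kappa^2\log(1/\epsilon))$ exact gradient evaluations. The subproblem solver for Theorem 4 is a noise-tolerant method in the spirit of theirs and of Hamiltonian descent [20].

### 2.2 Variance Reduction Methods

Our estimator combines recursive differences [14, 15], nesting [16] and random refreshes [17]. The inner solver uses a fixed reference point, as in [18]. The new ingredient is an anchor term with the same sign for both players. It makes the costly level of the estimator necessary only once every $\kappa$ iterations on average.

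## 3 Preliminaries

### 3.1 Notations

Write $z=(x,y)$, $J(x,y)=(x,-y)$ and $r(z)=g(x)+h(y)$, with $g,h$ equal to $+\infty$ outside $\mathcal X,\mathcal Y$. Unmarked norms are Euclidean. The average of $\nabla f(\cdot;\xi)$ over a fresh independent batch $\mathcal I$ is $\nabla f_{\mathcal I}$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

Let $y^*(x)=\arg\max_yF(x,y)$ and $P(x)=F(x,y^*(x))$.

### 3.2 Stationarity Criteria

Define
$$R_x(z)=\operatorname{dist}(0,\nabla_xf(z)+\partial g(x)),\qquad R_y(z)=\operatorname{dist}(0,-\nabla_yf(z)+\partial h(y)),$$
and $R_P(x)=R_x(x,y^*(x))$. A random point is **$(\epsilon_x,\epsilon_y)$-game stationary** if $\mathbb ER_x^2\le\epsilon_x^2$ and $\mathbb ER_y^2\le\epsilon_y^2$. It is **$\epsilon$-primal stationary** if $\mathbb ER_P^2\le\epsilon^2$.

The gradient mapping of [1] has norm at most $R_P/\rho$. Since $\|y-y^*(x)\|\le R_y(z)/\mu$, we have
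$$R_P(x)\le R_x(z)+\kappa R_y(z).\tag{2}$$

### 3.3 Assumptions

**Assumption 1.** On $\mathcal X\times\mathcal Y$, $\ \mathbb E\|\nabla f(z;\xi)-\nabla f(z';\xi)\|^2\le L^2\|z-z'\|^2$. One sample may be evaluated at two points.

**Assumption 2.** $\mathbb E\nabla f(z;\xi)=\nabla f(z)$ and $\mathbb E\|\nabla f(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.

**Assumption 3.** The mean $f(x,\cdot)$ is $\mu$-strongly concave, with $0<\mu\le L$. Individual samples need not be concave.

**Assumption 4.** The functions $g,h$ are proper, closed and convex, with closed domains $\mathcal X,\mathcal Y$. Their proximal maps are available.

**Assumption 5.** $P^*=\inf P>-\infty$, and the feasible starting point satisfies
$$P(x_0)-P^*+\mu\|y_0-y^*(x_0)\|^2\le\Delta .$$

The last term is at most twice the initial dual gap $P(x_0)-F(z_0)$, so $\Delta$ hides no factor of $\kappa$. We assume that $L,\mu,\sigma,\Delta$ are known.

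## 4 Anchored Descent Ascent Methods

### 4.1 The Same-Sign Anchor

Set $\alpha=\mu/10$ and $\lambda=L$. For a center $u$ and an anchor $w$, let
$$Q_{u,w}(z)=F(z)+\lambda\|x-u\|^2+\frac\alpha2\|z-w\|^2.\tag{3}$$
This function is strongly convex in $x$ and strongly concave in $y$. Denote its saddle point by $\hat z(u,w)$, and put $\Theta(u,w)=Q_{u,w}(\hat z(u,w))$.

A usual proximal method subtracts a quadratic in $y$, whereas (3) adds one. Moving the anchor to $\hat z$ therefore *decreases* $\Theta$, and this decrease controls the displacement of both players. Moreover, a fixed gradient error $e$ only shifts the anchor:
$$e+\alpha(z-c)=\alpha\big(z-(c-e/\alpha)\big).\tag{4}$$

Given a reference point $z^0$, an estimate $v$ of $\nabla f(z^0)$ and a nominal anchor $c$, define
$$\hat A(z;\xi)=J\big[v+\nabla f(z;\xi)-\nabla f(z^0;\xi)+\alpha(z-c)\big]+\big(2\lambda(x-x^0),0\big).\tag{5}$$
By (4), its mean is the smooth part of the saddle operator of $Q_{x^0,w}$, where $w=c-(v-\nabla f(z^0))/\alpha$.

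---
**Algorithm 1** Inner routines, with input $(z^0,v,c,m)$

1. Put $s_0=400\kappa^2$ and $\eta_s=1/(2\alpha(s+s_0))$.
2. For $s=0,\dots,m-1$, set $z^{s+1}=\operatorname{prox}_{\eta_sr}(z^s-\eta_s\hat A(z^s;\xi_s))$.
3. **Solve** returns the average $z'$ of $z^0,\dots,z^{m-1}$, with weights proportional to $s+s_0-1$.
4. **Finish** returns $\operatorname{prox}_{r/L}(z'-\bar A/L)$, where $\bar A$ averages $\hat A(z';\xi)$ over $m$ fresh samples.

---

### 4.2 VR-SADA Algorithm

The variance-reduced same-sign anchored descent ascent method (VR-SADA) keeps an estimate $v_t$ of $\nabla f(z_t)$ and an estimate $a_t$ of $\nabla f(c_t)$. Below, $C_0\ge900$ is an absolute constant fixed in Lemma 3.

---
**Algorithm 2** VR-SADA, with input $(z_0,N,b,p)$

1. Put $m=\lceil C_0\kappa^2\rceil$, $q=\min\{1,\sqrt{m/b}\}$ and $b_1=\lceil m/q\rceil$.
2. Set $c_0=z_0$ and $v_0=a_0=\nabla f_{\mathcal I}(z_0)$, with $|\mathcal I|=b$.
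3. For $t=0,\dots,N-1$, compute $z_{t+1}=\mathrm{Solve}(z_t,v_t,c_t,m)$. Then independently choose one update:
   - With probability $1-p$, keep $c_t,a_t$ and set $v_{t+1}=v_t+\nabla f_{\mathcal I}(z_{t+1})-\nabla f_{\mathcal I}(z_t)$, with $|\mathcal I|=m$.
   - With probability $p(1-q)$, set $c_{t+1}=z_{t+1}$ and $v_{t+1}=a_{t+1}=a_t+\nabla f_{\mathcal I}(z_{t+1})-\nabla f_{\mathcal I}(c_t)$, with $|\mathcal I|=b_1$.
   - With probability $pq$, set $c_{t+1}=z_{t+1}$ and $v_{t+1}=a_{t+1}=\nabla f_{\mathcal I}(z_{t+1})$, with $|\mathcal I|=b$.
4. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$. Output $\mathrm{Finish}(z_\tau,v_\tau,c_\tau,\lceil p\kappa^2m\rceil)$.

---

## 5 Convergence Analysis

The proofs are in Appendix A.

### 5.1 Convergence Analysis of VR-SADA

**Theorem 1.** *Under Assumptions 1–5, let $p\in[1/\kappa,1]$ and $N\ge1/p$. The output of Algorithm 2 satisfies*
$$\mathbb ER_x^2\lesssim\frac{L\Delta}N+\frac{\kappa p\sigma^2}b,\qquad \mathbb ER_y^2\lesssim\frac{L\Delta}{\kappa pN}+\frac{\sigma^2}b.\tag{6}$$
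*Consequently, for $\epsilon_y\le\epsilon_x\le\sqrt\kappa\,\epsilon_y$, an $(\epsilon_x,\epsilon_y)$-game stationary point can be found with at most*
$$O\left(\frac{L\sigma\Delta}{\epsilon_y^3}+\frac{\kappa^2L\Delta}{\epsilon_x^2}+\frac{\sigma^2}{\epsilon_y^2}+\kappa^3\frac{\epsilon_x^2}{\epsilon_y^2}\right)\tag{7}$$
*stochastic gradients. If $f$ is an average of $n$ components, then*
$$O\big(n+(\sqrt n+\kappa^2)L\Delta\epsilon^{-2}+\kappa^3\big)$$
*component gradients suffice for $\epsilon_x=\epsilon_y=\epsilon$, without a variance bound.*

**Remark 1.** The first term of (7) dominates whenever $\epsilon_y\le\min\{\sigma/\kappa^2,L\Delta/\sigma\}$. In this regime the entire complexity is independent of $\kappa$. For $n\ge\kappa^4$, the finite-sum bound equals the minimization bound of [15, 17].

**Theorem 2.** *Under Assumptions 1–5, an $\epsilon$-primal stationary point can be found with*
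$$O\big(\kappa^{3/2}L\sigma\Delta\,\epsilon^{-3}+\kappa^2(L\Delta+\sigma^2)\epsilon^{-2}+\kappa^5\big)$$
*stochastic gradients.*

### 5.2 Lower Bounds

We use the oracle model of [2]. In each round, a randomized algorithm chooses a fixed finite number of points and receives their stochastic gradients for one fresh sample.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge8$, $\epsilon_y\le\epsilon_x\le\sqrt\kappa\,\epsilon_y$ and $\epsilon_y\le c\min\{\sigma/\kappa,L\Delta/\sigma\}$. Under Assumptions 1–5, in sufficiently high dimension, $(\epsilon_x,\epsilon_y)$-game stationarity requires $\Omega(L\sigma\Delta\epsilon_y^{-3})$ stochastic gradients in the worst case.*

*If $\epsilon/\sqrt\kappa$ satisfies the same smallness condition as $\epsilon_y$, then $\epsilon$-primal stationarity requires $\Omega(\kappa^{3/2}L\sigma\Delta\epsilon^{-3})$ stochastic gradients.*

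### 5.3 Convergence Analysis without Concavity

Now let $g=h=0$, remove the constraints, and replace Assumption 3 by
$$\|\nabla_yf(x,y)-\nabla_yf(x,y')\|\ge\mu\|y-y'\|\qquad\text{for all }x,y,y'.\tag{8}$$
A continuous map of a Euclidean space to itself that satisfies such a lower bound is bijective. Indeed, it is injective with closed image, and its image is open by invariance of domain. Hence $f(x,\cdot)$ has a unique critical point, which need not be a maximizer. In this subsection, $y^*(x)$ denotes that point in the definitions of $P$, $R_P$ and $\Delta$. Inequality (2) still holds.

**Theorem 4.** *In this setting, under Assumptions 1, 2 and 5, an $(\epsilon,\epsilon)$-game stationary point can be found with*
$$O\big(L\sigma\Delta\,\epsilon^{-3}+\sigma^2\epsilon^{-2}+\kappa^{O(1)}(1+L\Delta\epsilon^{-2})\big)$$
*stochastic gradients. For $\kappa\ge8$, $\sigma>0$ and sufficiently small $\epsilon$, the optimal dimension-free complexities are $\Theta(L\sigma\Delta\epsilon^{-3})$ for game stationarity and $\Theta(\kappa^3L\sigma\Delta\epsilon^{-3})$ for primal stationarity.*

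## 6 Conclusions

Under mean-squared smoothness and at high accuracy, game stationarity for (1) costs no more than stationarity in nonconvex minimization. The condition number enters the leading term only when the criterion requires a smaller dual residual.

Our optimality claims concern leading terms. We have not shown that the $\kappa^2\epsilon^{-2}$ term in Theorem 1 is necessary, and the polynomial in Theorem 4 is large and unoptimized. The analysis is Euclidean.

## A Supplementary Materials

Put $z_0^*=(x_0,y^*(x_0))$ and
$$\|z\|_H^2=\lambda\|x\|^2+4\alpha\|y\|^2\ \ge\ 4\alpha\|z\|^2 .$$
Let $A=\mathbb E\hat A$. The function $f+\frac L2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, so its saddle operator is monotone. Hence
$$\langle A(z)-A(z'),z-z'\rangle\ge\|z-z'\|_H^2,\qquad\|A(z)-A(z')\|^2\le10L^2\|z-z'\|^2.\tag{9}$$
Both bounds also hold if $\alpha(z-c)$ is deleted from (5).

**Lemma 1.** *Let $\hat z=\hat z(u,w)$. For all $u,w,u',w'$:*

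*(a)* $\|\hat z(u',w')-\hat z\|_H^2\lesssim\lambda\|u'-u\|^2+\alpha\|w'-w\|^2$;

*(b)* $\Theta(u',w')\le Q_{u',w'}(\hat z)+\frac\alpha8\|w'-w\|^2$;

*(c)* $\Theta(u,w)\ge P^*+\lambda\|\hat x-u\|^2+\frac\alpha4\|\hat z-w\|^2$;

*(d)* $\Theta(x_0,w)\le P(x_0)+\alpha\|w-z_0^*\|^2$.

*Proof.* (a) Let $d=\hat z(u',w')-\hat z$. The optimality conditions, (9) and monotonicity of $\partial r$ give
$$\|d\|_H^2\le\langle\alpha J(w'-w)+(2\lambda(u'-u),0),d\rangle\le\big(\sqrt\alpha\|w'-w\|+2\sqrt\lambda\|u'-u\|\big)\|d\|_H .$$

(b) Strong concavity gives $Q_{u,w}(\hat x,y)\le Q_{u,w}(\hat z)-2\alpha\|y-\hat y\|^2$. The difference $Q_{u',w'}-Q_{u,w}$ is affine, and its $y$-gradient has norm at most $\alpha\|w'-w\|$. Therefore
$$\Theta(u',w')\le\max_yQ_{u',w'}(\hat x,y)\le Q_{u',w'}(\hat z)+\max_{s\ge0}\{\alpha\|w'-w\|s-2\alpha s^2\}.$$

(c) The vector $\alpha(w_y-\hat y)$ is a supergradient of $F(\hat x,\cdot)$ at $\hat y$. Thus $F(\hat z)\ge P(\hat x)-\alpha^2\|\hat z-w\|^2/(2\mu)$. Substitute this in (3).

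(d) Bound $\Theta(x_0,w)$ by $\max_yQ_{x_0,w}(x_0,y)$. With $y^*=y^*(x_0)$, add the inequalities
$$F(x_0,y)\le P(x_0)-\tfrac\mu2\|y-y^*\|^2,\qquad\tfrac\alpha2\|(x_0,y)-w\|^2\le\alpha\|y-y^*\|^2+\alpha\|z_0^*-w\|^2.\qquad\square$$

**Lemma 2.** *Let $\hat z$ be the zero of $A+\partial r$, let $H_0=\|z^0-\hat z\|_H^2$, and let $m\ge900\kappa^2$. The output $z'$ of Solve satisfies*
$$\mathbb E\|z'-\hat z\|_H^2\le900\kappa^2H_0/m.\tag{10}$$
*For the output $z^+$ of Finish, there is $\omega\in A(z^+)+\partial r(z^+)$ with*
$$\mathbb E\|\omega\|^2+L^2\mathbb E\|z^+-\hat z\|^2\lesssim\kappa^3LH_0/m.\tag{11}$$
*Both statements remain valid if $\alpha(z-c)$ is deleted from (5).*

*Proof.* Let $D_s=\mathbb E\|z^s-\hat z\|^2$ and $H_s=\mathbb E\|z^s-\hat z\|_H^2$. The variance of $\hat A(z;\xi)$ is at most $L^2\|z-z^0\|^2$. Nonexpansiveness of the proximal map and (9) yield
$$D_{s+1}\le D_s-2\eta_sH_s+\eta_s^2L^2(12D_s+2D_0).$$
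Put $t=s+s_0$. Since $s_0=4L^2/\alpha^2$, $\eta_s\le\alpha/(8L^2)$ and $H_s\ge4\alpha D_s$, we obtain
$$D_{s+1}\le\Big(1-\frac2t\Big)D_s-\frac{H_s}{4\alpha t}+\frac{s_0D_0}{8t^2}.$$
Multiply by $t(t-1)$ and telescope:
$$\sum_{s<m}(s+s_0-1)H_s\le(s_0^2+ms_0/8)H_0 .$$
The weights sum to at least $m^2/2$, and $m\ge s_0$. Jensen's inequality gives (10).

For Finish, put $\nu=\bar A-A(z')$ and
$$\omega=L(z'-z^+)+A(z^+)-\bar A\ \in\ A(z^+)+\partial r(z^+).$$
Nonexpansiveness and (9) give
$$\|z^+-\hat z\|\le5\|z'-\hat z\|+\|\nu\|/L,\qquad\|\omega\|\le5L\|z'-z^+\|+\|\nu\|.$$
By (10), $L^2\mathbb E\|z'-\hat z\|^2\lesssim\kappa^3LH_0/m$. Also $\mathbb E\|\nu\|^2\le L^2\mathbb E\|z'-z^0\|^2/m\lesssim\kappa LH_0/m$. This proves (11). $\square$

### A.1 Convergence Analysis of VR-SADA

Define
$$e_t=v_t-\nabla f(z_t),\qquad w_t=c_t-e_t/\alpha,\qquad\hat z_t=\hat z(x_t,w_t),\qquad\Theta_t=\Theta(x_t,w_t).$$
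Let $\beta=\sigma^2/b$ and $Z=\Delta+pN\beta/\alpha$. All sums below run over $0\le t<N$. Put
$$\mathsf X=\lambda\sum\mathbb E\|x_t-\hat x_t\|^2,\qquad\mathsf W=p\alpha\sum\mathbb E\|w_t-\hat z_t\|^2,\qquad\mathsf D=\sum\mathbb E\|z_t-\hat z_t\|_H^2 .$$

**Lemma 3.** *If $C_0$ is a sufficiently large absolute constant, $0<p\le1$ and $pN\ge1$, then $\mathsf X+\mathsf W+\mathsf D\lesssim Z$.*

*Proof.* Let $\theta=900/C_0\le1$. No implicit constant in this proof depends on $\theta$. By (10),
$$\mathsf S:=\sum\mathbb E\|z_{t+1}-\hat z_t\|_H^2\le\theta\mathsf D.\tag{12}$$
For the analysis, generate both possible estimator updates before deciding whether the anchor moves.

- If it stays, then $e_{t+1}=e_t+\delta_t$. Here $\delta_t$ has mean zero conditionally on the past and on $z_{t+1}$.
- If it moves, call the new error $\tilde e_t$. The new effective anchor is $\tilde w_t=z_{t+1}-\tilde e_t/\alpha$.

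Define
$$\mathsf V=\frac1\alpha\sum\mathbb E\|\delta_t\|^2,\qquad\mathsf G=\frac p\alpha\sum\mathbb E\|\tilde e_t\|^2,\qquad\mathsf E=\frac p\alpha\sum\mathbb E\|e_t\|^2,$$
$$\mathsf U=p\alpha\sum\mathbb E\|\tilde w_t-\hat z_t\|^2,\qquad\mathsf C=p\alpha\sum\mathbb E\|z_{t+1}-c_t\|^2 .$$
These quantities are finite, by induction on $t$ using Lemma 1(a) and (10).

*Step 1: estimation errors.* Assumption 1 gives $\mathbb E\|\delta_t\|^2\le L^2\mathbb E\|z_{t+1}-z_t\|^2/m$. By (12), $\sum\mathbb E\|z_{t+1}-z_t\|^2\le\mathsf D/\alpha$. Hence
$$\mathsf V\le\frac{L^2}{\alpha^2m}\mathsf D\le\theta\mathsf D.\tag{13}$$
Next, set
$$k_t=(\mathbb E\|a_t-\nabla f(c_t)\|^2-\beta)_+,\qquad l_t=(\mathbb E\|\tilde e_t\|^2-\beta)_+ .$$
The updates and unbiasedness give
$$k_0=0,\qquad k_{t+1}\le(1-p)k_t+pl_t,\qquad l_t\le(1-q)k_t+\frac{L^2}{b_1}\mathbb E\|z_{t+1}-c_t\|^2 .$$
The first two relations imply $\sum k_t\le\sum l_t$. Summing the third and using $qb_1\ge m$, we get
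$$\mathsf G\le Z+\theta\mathsf C.\tag{14}$$
Similarly,
$$\mathbb E\|e_{t+1}\|^2\le(1-p)\mathbb E\|e_t\|^2+\mathbb E\|\delta_t\|^2+p\,\mathbb E\|\tilde e_t\|^2 .$$
Since $\mathbb E\|e_0\|^2/\alpha\le\beta/\alpha\le Z$, summation gives $\mathsf E\le Z+\mathsf V+\mathsf G$. The definition of $\tilde w_t$ gives $\mathsf U\le\mathsf S/2+2\mathsf G$. Together with (12)–(14), this proves
$$\mathsf S+\mathsf V+\mathsf E+\mathsf U\lesssim Z+\theta(\mathsf D+\mathsf C).\tag{15}$$

*Step 2: descent.* Lemma 1(b) gives
$$\begin{aligned}\Theta_{t+1}-\Theta_t\le{}&\lambda\big(\|x_{t+1}-\hat x_t\|^2-\|x_t-\hat x_t\|^2\big)\\&+\tfrac\alpha2\big(\|w_{t+1}-\hat z_t\|^2-\|w_t-\hat z_t\|^2\big)+\tfrac\alpha8\|w_{t+1}-w_t\|^2 .\end{aligned}$$
If the anchor stays, then $w_{t+1}=w_t-\delta_t/\alpha$, and the second line has expectation $\frac5{8\alpha}\mathbb E\|\delta_t\|^2$. If it moves, the second line is at most
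$$\tfrac{3\alpha}4\|\tilde w_t-\hat z_t\|^2-\tfrac\alpha4\|w_t-\hat z_t\|^2 .$$
By Lemma 1(c,d), $\Theta_N\ge P^*$ and $\mathbb E\Theta_0-P^*\le\Delta+2\beta/\alpha\le2Z$. Summing over $t$,
$$\mathsf X+\mathsf W/4\le2Z+\mathsf S+\mathsf V+\mathsf U.\tag{16}$$

*Step 3: movement.* Lemma 1(c) and $z_0=w_0+e_0/\alpha$ give $\mathbb E\|z_0-\hat z_0\|_H^2\lesssim Z$. By Lemma 1(a),
$$\|z_{t+1}-\hat z_{t+1}\|_H^2\lesssim\|z_{t+1}-\hat z_t\|_H^2+\lambda\|x_{t+1}-x_t\|^2+\alpha\|w_{t+1}-w_t\|^2 .$$
The expected sums of the last two terms are at most $2\mathsf X+2\mathsf S$ and $\mathsf V+2\mathsf U+2\mathsf W$, respectively. Also,
$$z_{t+1}-c_t=(z_{t+1}-\hat z_t)+(\hat z_t-w_t)-e_t/\alpha,$$
so $\mathsf C\le3(\mathsf S+\mathsf W+\mathsf E)$. Combining these bounds with (15) and (16),
$$\mathsf D+\mathsf C\le C_1\big(Z+\theta(\mathsf D+\mathsf C)\big)$$
for an absolute constant $C_1$. Choose $C_0$ so that $C_1\theta\le1/2$. Then $\mathsf D+\mathsf C\lesssim Z$, and (15)–(16) bound $\mathsf X+\mathsf W$. $\square$

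**Proof of Theorem 1.** Let $z^+$ be the output, and let $\omega$ be as in Lemma 2. The final call has length at least $p\kappa^4$. Thus (11) and Lemma 3 give
$$\mathbb E\|\omega\|^2+L^2\mathbb E\|z^+-\hat z_\tau\|^2\lesssim\frac{\mu Z}{pN}.$$
Lemma 3 also gives
$$\alpha^2\mathbb E\|\hat z_\tau-w_\tau\|^2\lesssim\frac{\mu Z}{pN},\qquad L^2\mathbb E\|\hat x_\tau-x_\tau\|^2\lesssim\frac{LZ}N .$$
Now
$$\omega-\alpha J(z^+-w_\tau)-\big(2L(x^+-x_\tau),0\big)\in J\nabla f(z^+)+\partial r(z^+).$$
Therefore $\mathbb ER_y^2\lesssim\mu Z/(pN)$. Since $\mu/p\le L$, we also have $\mathbb ER_x^2\lesssim LZ/N$. Substituting $Z$ proves (6).

An iteration has expected cost $O(m+p(b_1+qb))=O(\kappa^2+p\kappa\sqrt b)$. The total expected cost is thus
$$O\big(b+N(\kappa^2+p\kappa\sqrt b)+p\kappa^4\big).\tag{17}$$
For a sufficiently large absolute constant $C$, choose
$$p=\frac{\epsilon_x^2}{\kappa\epsilon_y^2},\qquad N=\Big\lceil\frac{CL\Delta}{\epsilon_x^2}+\frac1p\Big\rceil,\qquad b=\Big\lceil1+\frac{C\sigma^2}{\epsilon_y^2}\Big\rceil .$$
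Then (6) gives the required accuracy. Using $\kappa\sqrt b\le\kappa^2+b$, the cost (17) is bounded by (7).

The cost depends only on the random choices of update type. Draw these in advance, and redraw until the cost is at most twice its mean. This event has probability at least $1/2$, so conditioning on it at most doubles the expectations in (6). After increasing $C$, bound (7) therefore holds with certainty.

For a finite sum, replace each batch of size $b$ by the exact gradient and set $b=n$. The proof applies with $\beta=0$. Taking $p=1/\kappa$ in (17) gives the claim. $\square$

**Proof of Theorem 2.** Obtain an $(\epsilon,\epsilon/\sqrt\kappa)$-game stationary point $z^0$ from Theorem 1. Compute $v=\nabla f(z^0)+e$ from $\lceil1+\kappa^2\sigma^2/\epsilon^2\rceil$ fresh samples. Run Finish with length $\lceil900\kappa^5\rceil$, deleting $\alpha(z-c)$ from (5).

Strong monotonicity (9) gives
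$$H_0\lesssim R_x(z^0)^2/L+\big(R_y(z^0)^2+\|e\|^2\big)/\mu,$$
so $\mathbb EH_0\lesssim\epsilon^2/L$. By (11), $\mathbb E\|\omega\|^2\lesssim\epsilon^2/\kappa^2$ and $L^2\mathbb E\|x^+-x^0\|^2\lesssim\epsilon^2$. Since
$$\omega-Je-\big(2L(x^+-x^0),0\big)\in J\nabla f(z^+)+\partial r(z^+),$$
we have $\mathbb ER_x(z^+)^2\lesssim\epsilon^2$ and $\mathbb ER_y(z^+)^2\lesssim\epsilon^2/\kappa^2$. Apply (2), rescale $\epsilon$ by a constant, and add the costs. $\square$

### A.2 Lower Bounds

We use the following result. Its additional bound on the smoothness of the mean comes from the scaling of the hard instance in the cited proof.

**Lemma 4** ([2], Theorem 3 and its proof). *There are absolute constants $c',C'>0$ such that the following holds whenever $\delta\le c'\min\{\sigma,\bar L\bar\Delta/\sigma\}$. In sufficiently high dimension, there is a distribution over functions $\varphi$ with unbiased gradient oracles such that:*

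- *the variance is at most $\sigma^2$, and the mean-squared smoothness constant is at most $\bar L$;*
- *$\varphi(0)-\inf\varphi\le\bar\Delta$, and $\nabla\varphi$ is $(C'\bar L\delta/\sigma)$-Lipschitz;*
- *every randomized algorithm needs $\Omega(\bar L\sigma\bar\Delta\delta^{-3})$ rounds to output a point with $\mathbb E\|\nabla\varphi\|\le\delta$.*

**Proof of Theorem 3.** Apply Lemma 4 with $\bar L=L/2$, $\bar\Delta=\Delta/4$ and $\delta=5\epsilon_y$. For small enough $c$, the function $\varphi$ is $\mu$-smooth. Put $B=\epsilon_x/(3\epsilon_y)$. Consider the unconstrained problem with $g=h=0$, $z_0=0$ and
$$f(x,y)=\varphi(y)-\mu\|y-Bx\|^2,$$
using the given oracle for $\nabla\varphi$.

This function is $\mu$-strongly concave in $y$. Since $B^2\le\kappa/9$ and $\kappa\ge8$, its mean-squared smoothness constant is at most $L/2+2\mu(1+B^2)\le L$.

Smoothness gives $\|\nabla\varphi(0)\|^2\le2\mu\bar\Delta$. Consequently,
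$$P(0)\le\varphi(0)+\bar\Delta,\qquad\mu\|y^*(0)\|^2\le2\bar\Delta,\qquad P(x)\ge\varphi(Bx)\ge\inf\varphi .$$
Thus Assumption 5 holds. Finally,
$$\nabla\varphi(y)=\nabla_yf(x,y)+\nabla_xf(x,y)/B .$$
A game stationary point therefore has $\mathbb E\|\nabla\varphi(y)\|\le4\epsilon_y$. Each oracle round for $f$ is simulated by one for $\varphi$, which proves the first bound.

For the second, take $\epsilon_x=\epsilon$ and $\epsilon_y=\epsilon/\sqrt\kappa$. At $y^*=y^*(x)$, we have $R_P(x)=B\|\nabla\varphi(y^*)\|$ and $y^*-Bx=\nabla\varphi(y^*)/(2\mu)$. Hence
$$\|\nabla\varphi(Bx)\|\le\frac{3R_P(x)}{2B}.$$
At an $\epsilon$-primal stationary point, the right side has expectation at most $4.5\epsilon_y$. Lemma 4 applies again. $\square$

### A.3 Convergence Analysis without Concavity

Assume the setting of Theorem 4. Keep $\alpha=\mu/10$, but now take $\lambda=4\kappa L$ in (3), (5) and $\|\cdot\|_H$.

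**Lemma 5.** *The function $Q=Q_{u,w}$ satisfies $\|\nabla Q(z)-\nabla Q(z')\|\gtrsim\mu\|z-z'\|$. It therefore has a unique critical point $\hat z(u,w)$. With this definition of $\hat z$, Lemma 1 holds.*

*Proof.* Let $d=z'-z$ and $(a,a')=\nabla Q(z')-\nabla Q(z)$. Smoothness and (8) give
$$9\alpha\|d_y\|\le\|a'\|+L\|d_x\|,\qquad\langle a,d_x\rangle\ge(2\lambda-L)\|d_x\|^2-L\|d_x\|\|d_y\|.$$
The first inequality implies
$$(L\|d_x\|+\|a'\|)\|d_y\|\le\frac{20\kappa L}9\|d_x\|^2+\frac2{9\alpha}\|a'\|^2 .$$
Combining this with the second,
$$\langle a,d_x\rangle-\|a'\|\|d_y\|\ge\lambda\|d_x\|^2-\frac{\|a'\|^2}{4\alpha}.\tag{18}$$
Young's inequality, the bound on $\|d_y\|$ and $L^2/\alpha=2.5\lambda$ now yield
$$\|d\|_H^2\lesssim\|a\|^2/\lambda+\|a'\|^2/\alpha .$$
This proves expansiveness. It also proves (a), on taking
$$a=2\lambda(u'-u)+\alpha(w'_x-w_x),\qquad a'=\alpha(w'_y-w_y).$$

For (b), keep these $a,a'$. Let $\hat z_s$ be the critical point for the parameters $(1-s)(u,w)+s(u',w')$. This curve is Lipschitz. Differentiate the critical value and apply (18) with $(sa,sa')$:
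$$\Theta(u',w')-Q_{u',w'}(\hat z)=-\int_0^1\langle(a,a'),\hat z_s-\hat z\rangle\,ds\le\frac{\|a'\|^2}{8\alpha}\le\frac\alpha8\|w'-w\|^2 .$$

For (c), let $\pi=\nabla_yf(x,y)$. The curve $s\mapsto(\nabla_yf(x,\cdot))^{-1}(s\pi)$ has speed at most $\|\pi\|/\mu$. Integrating along it gives $|f(x,y)-P(x)|\le\|\pi\|^2/(2\mu)$. At $\hat z$ we have $\pi=\alpha(w_y-\hat y)$, so the earlier proof applies.

For (d), put $u^*=x_0+\nabla_xf(z_0^*)/(2\lambda)$. Then $\hat z(u^*,z_0^*)=z_0^*$. Apply (b) from $(u^*,z_0^*)$ to $(x_0,w)$. $\square$

**Lemma 6.** *For each fixed $\theta>0$, there is a routine using $\kappa^{O(1)}$ evaluations of (5), up to a constant depending on $\theta$, whose output satisfies $\mathbb E\|z'-\hat z\|_H^2\le\theta\|z^0-\hat z\|_H^2$.*

*Proof.* Let $\phi=Q/(10\kappa L)$. By Lemma 5, $\nabla\phi$ is $1$-Lipschitz and its inverse is $K$-Lipschitz, with $K=O(\kappa^2)$. A batch of size $M$ in (5) estimates $\nabla\phi(z)$ with mean-squared error at most $\|z-z^0\|^2/M$. Define
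$$\zeta(z)=z+\tfrac14\nabla\phi(z),\qquad d(z)=\nabla\phi(\zeta(z))-\nabla\phi(z),$$
$$\Psi(z)=\phi(\zeta(z))-\phi(z)-\tfrac18\|\nabla\phi(z)\|^2 .$$
Smoothness and expansiveness give
$$\tfrac3{32}\|\nabla\phi\|^2\le\Psi\le\tfrac5{32}\|\nabla\phi\|^2,\qquad\|d\|\ge\|\nabla\phi\|/(4K).$$
Let $\chi$ be $\phi$ minus its Moreau envelope with parameter $1/4$. Since $z=\operatorname{prox}_{\phi/4}(\zeta(z))$, we have $\Psi=\chi\circ\zeta$ and $\nabla\chi(\zeta(z))=d(z)$. Moreover, $\chi$ is $3$-smooth.

Estimate $d(z)$ with two successive batches, the first at $z$ and the second at the resulting estimate of $\zeta(z)$. Call the error $\nu$, and set $z^+=z-(d+\nu)/20$. The displacement $\zeta(z^+)-\zeta(z)$ differs from $z^+-z$ by at most $\|z^+-z\|/4$. The descent lemma for $\chi$ therefore gives
$$\Psi(z^+)\le\Psi(z)-\|d\|^2/80+\|\nu\|^2/10 .$$
Since $\|z-z^0\|\le K(\|\nabla\phi(z)\|+\|\nabla\phi(z^0)\|)$, we have
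$$\mathbb E[\|\nu\|^2\mid z]\lesssim\frac{\|z-z^0\|^2+\|\nabla\phi(z)\|^2}M\lesssim\frac{K^2(\Psi(z)+\Psi(z^0))}M .$$
Hence, for absolute constants $c,C>0$,
$$\mathbb E\Psi(z^+)\le(1-cK^{-2})\mathbb E\Psi(z)+\frac{CK^2}M\big(\mathbb E\Psi(z)+\Psi(z^0)\big).$$
For $0<\delta<1/2$, take $M$ to be a large multiple of $K^4/\delta$. After $O(K^2\log(1/\delta))$ steps from $z^0$, the iterate $z'$ satisfies $\mathbb E\Psi(z')\le\delta\Psi(z^0)$.

It follows that $\mathbb E\|z'-\hat z\|^2\lesssim K^2\delta\|z^0-\hat z\|^2$. Passing to $\|\cdot\|_H$ costs a factor $\lambda/(4\alpha)=10\kappa^2$. Choose $\delta$ to be a small multiple of $\theta/(K^2\kappa^2)$. $\square$

**Proof of Theorem 4.** Run Algorithm 2 with $p=\alpha/\lambda$, replace Solve by the routine of Lemma 6, and output $z_{\tau+1}$. Concavity entered the proof of Lemma 3 only through Lemma 1 and the contraction (10). Lemmas 5 and 6 supply these, so Lemma 3 still holds.

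We have $\nabla f(\hat z_t)=-\alpha(\hat z_t-w_t)-(2\lambda(\hat x_t-x_t),0)$. Therefore
$$\mathbb E\|\nabla f(z_{\tau+1})\|^2\lesssim\frac1N\Big(\frac{L^2}\alpha\mathsf S+\frac\alpha p\mathsf W+\lambda\mathsf X\Big)\lesssim\frac{\lambda Z}N=\frac{\lambda\Delta}N+\frac{\sigma^2}b .$$
Choose $N=\lceil C\lambda\Delta/\epsilon^2+1/p\rceil$ and $b=\lceil1+C\sigma^2/\epsilon^2\rceil$. The expected cost is $O(b+N\kappa^{O(1)}+Np\kappa\sqrt b)$, and $Np\kappa\lesssim L\Delta/\epsilon^2+\kappa$. This is the claimed bound, and the cost can be capped as in Theorem 1. By (2), using accuracy $\epsilon/(2\kappa)$ gives the primal upper bound.

The game lower bound follows from Theorem 3, whose instances satisfy (8). For the primal lower bound, apply Lemma 4 with $\bar L=L/2$, $\bar\Delta=\Delta/4$ and $\delta=8\epsilon/\kappa$. For small $\epsilon$, the function $\varphi$ is $\mu$-smooth. With $y=(y_1,y_2)$ and $z_0=0$, let
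$$f(x,y)=\varphi(y_1)+\big\langle y_2,\tfrac L4x-2\mu y_1\big\rangle .$$
The bilinear term has an $(L/2)$-Lipschitz gradient, so Assumptions 1 and 2 hold. Its $y$-Hessian is $2\mu$ times an orthogonal matrix, so (8) holds.

The inner critical point is $y_1^*=\kappa x/8$, $y_2^*=\nabla\varphi(y_1^*)/(2\mu)$. Thus $P(x)=\varphi(\kappa x/8)$ and $\mu\|y^*(0)\|^2\le\bar\Delta/2$, which verifies Assumption 5. Finally,
$$R_P(x)=\frac\kappa8\|\nabla\varphi(\kappa x/8)\|.$$
Lemma 4 gives the lower bound $\Omega(\kappa^3L\sigma\Delta\epsilon^{-3})$. $\square$
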